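\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Near-Optimal Linearization Counts for\\Repairing Convex Constraints of Hidden Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repair layers enforce convex constraints on a neural prediction by linearizing them repeatedly. In high dimension, reaching tolerance $\eps$ from distance $R$ takes order $(MR/\eps)^2$ linearizations for $M$-Lipschitz constraints and order $(LR^2/\eps)^{1/2}$ for $L$-smooth constraints. We determine how these counts change when each constraint depends on at most $d$ linear forms. The forms are unknown and may differ between constraints, and each linearization evaluates all residuals and subgradients at one common point. For Lipschitz constraints, $(dMR/\eps)^{2/3}$ linearizations suffice, up to logarithms of $d$, $MR/\eps$, and the number of constraints. For smooth constraints, $O((dLR^2/\eps)^{1/3})$ suffice, with no dependence on the dimension or the number of constraints. The smooth bound comes from a mobility matrix that is updated during the repair. With $O(T)$ linearizations, this method replaces $L$ in the accelerated rate by the mean of the $T$ largest eigenvalues of each constraint's own curvature bound. Capped at the classical counts, the Lipschitz bound is optimal up to logarithms and the smooth bound up to a constant. Optimality holds in high dimension, among deterministic methods and among randomized methods with bounded queries. All results count linearizations in exact arithmetic and do not charge for the work between them.
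\end{abstract}

\section{Introduction}
A neural predictor for a control or power-flow problem usually needs a final repair before its output can be used. The Convex-SKM-Net layer of \citet{zhu2026} performs this repair with residuals and subgradients alone. It linearizes every constraint at the current point, moves toward the resulting halfspaces in a geometry set by a learned \emph{mobility} matrix, and linearizes again. Linearizations are its only access to the constraints, and they happen one after another. Their number is therefore a basic measure of depth for any layer with this interface.

The guarantee of \citet{zhu2026} is quadratic in a Slater condition number. For arbitrary Lipschitz constraints in high dimension, no method improves on that dependence \citep{ny1983}. Most constraints in their applications are far from arbitrary, however. An input bound or a thermal limit depends on two linear forms of the decision, a branch cone on four, and a tube constraint on six. We call this number the \emph{rank} of the constraint. The system as a whole can still have full rank, because different constraints use different forms. Dimension reduction then gains nothing, and one query point cannot in general be tailored to all constraints at once.

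We show that a layer can exploit low rank through this same interface, without being told the forms, and we determine by how much (Table~\ref{tab:counts}). After $T\ge d$ linearizations, the classical errors $MR/\sqrt T$ and $LR^2/T^2$ both improve by a factor $d/T$, up to logarithms in the first case. Our contributions are:

\noindent\textbf{(1) Expendable mobility.} We give a layer in which each accepted correction is subtracted from the mobility. With at most $7T$ linearizations, it reduces every smooth constraint to $4\bar\lambda R^2/T^2$, where $\bar\lambda$ is the mean of the $T$ largest eigenvalues of a matrix bounding that constraint's curvature. The layer needs no ranks, smoothness constants, or curvature matrices.

\noindent\textbf{(2) Nonsmooth constraints of low rank.} A second layer reaches tolerance $\eps$ on $M$-Lipschitz constraints of rank $d$ in $\widetilde O((dMR/\eps)^{2/3})$ linearizations. For fixed $d$, and given the Slater slack and radius, this lowers the exponent of the Slater condition number from $2$ to $2/3$ and returns an exactly feasible point.

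\noindent\textbf{(3) Matching lower bounds.} In high dimension, neither count can be improved for any $d$, beyond a constant in the smooth case and logarithms in the Lipschitz case. This covers all deterministic methods and all randomized methods whose queries stay in a ball of dimension-independent radius.

\begin{table}[!htb]
\centering
\caption{Worst-case number of linearizations needed for tolerance $\eps$ in high dimension, when a feasible point lies within distance $R$ of the prediction. Tildes hide logarithms of $d$, $\kappa$, and the number of constraints.}\label{tab:counts}
\smallskip
\begin{tabular}{@{}llll@{}}\toprule
Constraints & $\kappa$ & Any rank (classical) & Rank at most $d$ (this paper)\\\midrule
$M$-Lipschitz & $MR/\eps$ & $\Theta(\kappa^2)$ & $\widetilde\Theta(\min\{\kappa^2,(d\kappa)^{2/3}\})$\\
$L$-smooth & $LR^2/\eps$ & $\Theta(\kappa^{1/2})$ & $\Theta(\min\{\kappa^{1/2},(d\kappa)^{1/3}\})$\\\bottomrule
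\end{tabular}
\end{table}

\section{Related Work}
We discuss repair layers, known oracle bounds, and the sources of our techniques.

\paragraph{Residual-based repair.}
DC3 descends on the constraint violation \citep{donti2021}, and HardNet++ uses damped linearizations \citep{goertzen2026}. The question studied here comes from \citet{zhu2026}, as do the oracle model and the mobility-weighted correction. Their mobility stays fixed during a repair. With identity mobility, their layer can need order $(MR/\eps)^2$ linearizations on a single constraint of rank two (Appendix~\ref{app:consequences}), so the gains above require a different method.

\paragraph{Oracle complexity.}
The classical counts are due to \citet{ny1983} and \citet{nesterov2004}. Cutting-plane methods need $O(n\log\kappa)$ linearizations in dimension $n$ and remain preferable when $n$ is small. The exponents $2/3$ and $1/3$ have appeared in other models. \citet{carmon2021,carmon2024} minimize a maximum of convex functions with about $\eps^{-2/3}$ full passes, or $\eps^{-1/3}$ in the smooth case. They also make at least order $\eps^{-2}$ further single-function queries, and in our model each new query point costs a linearization. \citet{bubeck2019} use $\widetilde O(n^{1/3}\eps^{-2/3})$ rounds with polynomially many query points per round. For linear constraints, $2/3$ is the exponent of the deterministic matrix--vector complexity of matrix games \citep{kornowski2025,karmarkar2026}.

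\paragraph{Low-dimensional structure.}
The two closest results exploit structure in different ways. \citet{dong2022} minimize a sum of nonsmooth terms with known supports of sizes $d_i$, using $\widetilde O(\sum_id_i)$ queries to individual terms. That count is logarithmic in the accuracy but grows linearly with the number of terms. \citet{liu2023} accelerate the minimization of one objective with a decaying Hessian spectrum, and obtain the exponent $1/3$ for quadratics of bounded trace. Our smooth result applies to any number of nonquadratic functions at once, each with its own curvature matrix, and assumes no continuity of Hessians.

\paragraph{Techniques.}
Algorithm~\ref{alg:mobility} uses Nesterov's averaging in the bundle-level form of \citet{lan2015}, with the null steps of bundle methods. Weighted centroids have been used in convex body chasing \citep{bubeck2020}, and rank-one metric updates go back to space dilation \citep{shor1985}. Algorithm~\ref{alg:barrier} uses a Gaussian version of the entropic barrier \citep{bubeck2015} and the reweighting of violated constraints from \citet{clarkson1995}. Placing an entropic barrier on an outer approximation, and measuring cuts by Gr\"unbaum's inequality, follows \citet{dong2022}. The lower bounds split the chain functions of \citet{nemirovski1994} and \citet{nesterov2004} into groups. To our knowledge, the new steps are the mobility budget (Proposition~\ref{prop:budget}) and the simultaneous control of path energy and of each constraint's violation count (Proposition~\ref{prop:count}).

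\section{Method: Repair with Adaptive Geometry}\label{sec:method}
\textbf{Overview.} Both layers output an average of points, so a constraint is harmed only by errors that recur at many of them. Algorithm~\ref{alg:mobility} prevents recurrence by spreading its corrections over nearly orthogonal directions. Any one low-dimensional subspace then receives little of the movement. Algorithm~\ref{alg:barrier} prevents it by choosing points at which each constraint is violated only a few times.

\subsection{Linearization model}
As in \citet{zhu2026}, affine equalities are eliminated first, and the prediction becomes the origin of $\R^n$. The constraints are $h_i(z)\le0$ for $i=1,\dots,m$, with $h_i:\R^n\to\R$ convex. Let $\B$ be the closed Euclidean unit ball. The layer is given a radius $R$ and a closed convex set $\C\subseteq R\B$ that contains some feasible point $z^\star$. The default is $\C=R\B$. Our outputs lie in $\C$, so adding an objective sublevel set to $\C$ also bounds the objective of the repaired point.

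One \emph{linearization} at $x$ returns $h_i(x)$ and some $a_i^x\in\partial h_i(x)$ for every $i$. It gives the affine minorants
\[
\ell_i^x(z)=h_i(x)+\ip{a_i^x}{z-x}\le h_i(z).
\]
The layer has no other access to the $h_i$, and all other computation is free.

A constraint has \emph{rank at most $d$} if $h_i(z)=h_i(\Pi_iz)$, where $\Pi_i$ is the orthogonal projector onto an unknown subspace $E_i$ of dimension at most $d$. All its subgradients then lie in $E_i$. Eliminating equalities does not increase rank.

We write $\gamma_s$ for the Gaussian measure $\mathcal N(0,s^2I)$. For $H\succeq0$, set $\|v\|_H^2=v^\top Hv$, and let $\tr_TH$ be the sum of the $T$ largest eigenvalues of $H$, padded with zeros if $T>n$. Logarithms are natural.

\subsection{Expendable mobility}
Algorithm~\ref{alg:mobility} keeps a mobility $P\succ0$ and a polyhedron $G$ containing $z^\star$. Each pass starts from the Gaussian centroid $c$ of $G$ and finds the cheapest displacement $\Delta$ into the current halfspaces, at cost $\Delta^\top P^{-1}\Delta$. A cheap displacement is accepted and subtracted from $P$, which makes its direction more expensive afterwards. An expensive displacement is rejected and used to cut $G$.

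\begin{algorithm}[!htb]
\caption{Repair with expendable mobility}\label{alg:mobility}
\begin{algorithmic}[1]
\Require $\C$, $R$, number of accepted steps $T\ge1$
\State $\rho\gets R/\sqrt T$; $P\gets I$; $G\gets\R^n$; $y\gets0$; $t\gets1$
\While{$t\le T$}
\State $c\gets$ mean of $\gamma_{\rho/2}$ conditioned on $G$; \ $\tau\gets2/(t+1)$; \ $x\gets(1-\tau)y+\tau c$
\State $K\gets\C$
\State \textbf{if} $\|c\|\le2R$ \textbf{then} linearize at $x$ and set $K\gets\{z\in\C:\ell_i^x(z)\le0\ \forall i\}$
\State $\Delta\gets\argmin\{\Delta^\top P^{-1}\Delta:c+\Delta\in K\}$
\If{$\Delta^\top P^{-1}\Delta\le\rho^2$}
\State $y\gets x+\tau\Delta$; \ $P\gets P-\Delta\Delta^\top/(2\rho^2)$; \ $t\gets t+1$ \Comment{accept}
\Else
\State $G\gets G\cap\{v:\ip{P^{-1}\Delta}{v-c}\ge0\}$ \Comment{reject}
\EndIf
\EndWhile
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\subsection{Reweighted barriers}
Algorithm~\ref{alg:barrier} keeps a separate outer polyhedron $O_i$ and a weight $w_i$ for each constraint. For a polyhedron $O$ with nonempty interior, define
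\begin{equation}\label{eq:barrier}
\Lambda_O(\theta)=\log\int_Oe^{\ip\theta v}\,d\gamma_R(v),\qquad
\varphi_O(z)=\sup_{\theta\in\R^n}\{\ip\theta z-\Lambda_O(\theta)\}.
\end{equation}
In directions orthogonal to the facet normals of $O$, this barrier is just $\|z\|^2/(2R^2)$. It therefore adapts to the rank without knowledge of $E_i$. The layer linearizes at the minimizer of
\begin{equation}\label{eq:F}
F(z)=\frac{m\beta}{2R^2}\|z\|^2+\sum_{i=1}^mw_i\varphi_{O_i}(z),\qquad
\beta=d\log\frac{10\sqrt d\,MR}{\eps}.
\end{equation}
Each violated constraint receives a cut and a larger weight. The output averages the centers that were followed by a short move.

\begin{algorithm}[!htb]
\caption{Repair with reweighted barriers}\label{alg:barrier}
\begin{algorithmic}[1]
\Require $\C$, $R$, subgradient bound $M$, rank bound $d\ge1$, tolerance $\eps$, budget $T\ge1$
\State $O_i\gets\R^n$ and $w_i\gets1$ for all $i$; \ $c_1\gets\argmin_{\C}F$
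\For{$t=1,\dots,T$}
\State Linearize at $c_t$; \ $V_t\gets\{i:h_i(c_t)>\eps/2\}$
\State \textbf{for} $i\in V_t$ \textbf{do} $O_i\gets O_i\cap\{z:\ell_i^{c_t}(z)\le\eps/2\}$; \ $w_i\gets(1+\frac1{5\beta})w_i$
\State $c_{t+1}\gets\argmin_{\C}F$
\EndFor
\State $J\gets\{t\le T:\|c_{t+1}-c_t\|^2\le6R^2/T\}$
\State \Return $y=|J|^{-1}\sum_{t\in J}c_t$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}
All statements use the model of Section~\ref{sec:method} and exact arithmetic. The first theorem gives each constraint its own rate within a single run. The matrices $H_i$ appear only in the analysis.

\begin{theorem}[Spectral rates for every constraint]\label{thm:spectral}
Algorithm~\ref{alg:mobility} makes at most $7T$ linearizations, all in $2R\B$, and returns $y\in\C$. For every $i$ and every $H_i\succeq0$:
\begin{enumerate}
\item[(a)] If $h_i(z)\le\ell_i^x(z)+\frac12\|z-x\|_{H_i}^2$ for all $x,z\in2R\B$, then
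\[
h_i(y)\le\frac{4R^2\tr_TH_i}{T^3}.
\]
\item[(b)] If every subgradient $a$ of $h_i$ on $2R\B$ satisfies $\ip av\le\|v\|_{H_i}$ for all $v$, then
\[
h_i(y)\le\frac{4R\sqrt{\tr_TH_i}}{T}.
\]
\end{enumerate}
In particular, a constraint of rank at most $d$ with $L$-Lipschitz gradient has $h_i(y)\le4LR^2\min\{d,T\}/T^3$.
\end{theorem}
\textit{Proof sketch.}
The mobility stays positive definite, so the accepted displacements satisfy $\sum_t\Delta_t\Delta_t^\top\preceq(2R^2/T)I$. Each acceptance at most halves $\det P$. This keeps the Gaussian mass near $z^\star$ large, while each rejection removes a constant fraction of the mass of $G$. Comparing the two allows at most $6T$ rejections. Accelerated averaging then bounds $h_i(y)$ through $\sum_t\|\Delta_t\|_{H_i}^2$. Appendices~\ref{app:budget} and~\ref{app:rates} give the proof.

For Lipschitz constraints of rank $d$, part (b) gives error $4MR\sqrt d/T$. The second layer improves the exponent.

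\begin{theorem}[Lipschitz constraints of rank $d$]\label{thm:rank}
Suppose every $h_i$ has rank at most $d$ and subgradients of norm at most $M$ on $\C$, and let $0<\eps\le MR$. Algorithm~\ref{alg:barrier} makes $T$ linearizations, all in $\C$, and returns $y\in\C$ with
\[
\max_ih_i(y)\le\frac\eps2+\frac{30\,MR\,\beta\log(3m)}{T^{3/2}},\qquad\beta=d\log\frac{10\sqrt d\,MR}{\eps}.
\]
\end{theorem}
\textit{Proof sketch.}
A cut for constraint $i$ raises $\min_\C F$ by at least $2w_i/5$, and these gains add over all violated constraints. Low rank gives $\varphi_{O_i}(z^\star)\le\beta$, which limits the total gain. It follows that each constraint is cut $O(\beta\log(3m))$ times and that the squared moves sum to at most $3R^2$. A cut followed by a short move reflects a violation of only $\eps/2+O(MR/\sqrt T)$. Appendices~\ref{app:barrier} and~\ref{app:count} give the proof.

\begin{theorem}[Lower bounds]\label{thm:lower}
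Fix integers $d,T\ge1$ and $M,L,R>0$. Let $\C=R\B$ and $n\ge3T+1$. For every deterministic method making at most $T$ linearizations, there are feasible systems of at most $2T$ convex constraints of rank at most $d$ on which its output $y$ satisfies
\begin{align*}
\max_ih_i(y)&\ge\frac{MR\min\{d,T\}}{12\,T^{3/2}}&&\text{($M$-Lipschitz constraints)},\\
\max_ih_i(y)&\ge\frac{LR^2\min\{d,T\}}{256\,T^3}&&\text{($L$-Lipschitz gradients)}.
\end{align*}
For a randomized method whose queries and output lie in $DR\,\B$, the same bounds hold with probability at least $1/2$ once $n$ exceeds a polynomial in $T$ and $D$.
\end{theorem}
\textit{Proof sketch.}
A chain of hidden directions is split into groups of $d$, with one constraint per group. Each linearization reveals at most one direction. An output that misses the last direction has a large total violation, and some group carries its share. Appendix~\ref{app:lower} gives the proof.

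\begin{corollary}[Linearization counts and exact feasibility]\label{cor:counts}
For $\kappa$ above an absolute constant, the last column of Table~\ref{tab:counts} holds for the methods covered by Theorem~\ref{thm:lower}. Suppose also that the constraints are $M$-Lipschitz with rank at most $d$, and that $h_i(\bar z)\le-\sigma$ for all $i$, for some $\bar z\in\C$ and a known $\sigma\in(0,MR]$. With $\kappa_2=MR/\sigma$, an exactly feasible point of $\C$ is found in
\[
O\Bigl(\bigl[d\,\kappa_2\log(10d\kappa_2)\log(3m)\bigr]^{2/3}\Bigr)
\]
linearizations.
\end{corollary}
For $R=\|\bar z\|$, the number $\kappa_2$ is the condition number of \citet{zhu2026}. Their proved contraction factor for the squared distance is at best $1-\kappa_2^{-2}$ per linearization. Appendix~\ref{app:consequences} proves the corollary and removes the need to know $d$.

\section{Conclusion}
Residuals and subgradients at a common point are enough to exploit low rank in individual constraints. The resulting linearization counts are optimal in high dimension, up to a constant for smooth constraints and up to logarithms for Lipschitz constraints.

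The work between linearizations is heavier than in Convex-SKM-Net. Algorithm~\ref{alg:mobility} computes a weighted projection and a Gaussian centroid in at most $6T$ dimensions. Algorithm~\ref{alg:barrier} minimizes a sum of barriers, each defined by integrals in at most $d$ dimensions. We report no experiments and make no claim about latency. We also leave open whether the dependence on $\log m$ in Theorem~\ref{thm:rank} is necessary.

\appendix
\section{Full Theoretical Analysis}

\subsection{Gaussian and log-concave measures}
Beyond standard convex analysis, we use two published inequalities.

\paragraph{Gr\"unbaum's inequality \citep{lovasz2007}.}
For a log-concave probability density on $\R^n$, every closed halfspace containing the mean has probability at least $1/e$. Hence a closed halfspace whose interior misses the mean has probability at most $1-1/e$.

\paragraph{\v{S}id\'ak's inequality \citep{sidak1967}.}
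For a centered Gaussian vector $Z$, vectors $g_1,\dots,g_k$, and $\rho>0$,
\[
\Pr\bigl(|\ip{g_j}Z|\le\rho\text{ for all }j\bigr)\ge\prod_{j=1}^k\Pr\bigl(|\ip{g_j}Z|\le\rho\bigr).
\]

We also need the following standard estimate.

\begin{lemma}[Shifted symmetric sets]\label{lem:shift}
If $Q=-Q$ is measurable, then for all $z,\theta\in\R^n$ and $s>0$,
\[
\int_{z+Q}e^{\ip\theta v}\,d\gamma_s(v)\ge e^{\ip\theta z-\|z\|^2/(2s^2)}\,\gamma_s(Q).
\]
\end{lemma}
\begin{proof}
Substituting $v=z+u$ turns the left side into
\[
e^{\ip\theta z-\|z\|^2/(2s^2)}\int_Qe^{\ip{\theta-z/s^2}u}\,d\gamma_s(u).
\]
By symmetry, the integrand can be replaced by $\cosh\ip{\theta-z/s^2}u\ge1$.
\end{proof}

\subsection{The mobility budget}\label{app:budget}
In every pass of Algorithm~\ref{alg:mobility}, the set $K$ is closed and convex. It contains $z^\star$ because $\ell_i^x(z^\star)\le h_i(z^\star)\le0$. Let $\Delta_t$ be the $t$th accepted displacement.

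\begin{proposition}[Spread-out corrections with few rejections]\label{prop:budget}
Algorithm~\ref{alg:mobility} is well defined and rejects at most $6T$ times. Every accepted pass includes a linearization, and
\begin{equation}\label{eq:spread}
\sum_{t=1}^T\Delta_t\Delta_t^\top\preceq\frac{2R^2}T\,I.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Accepted passes.} Put $u=P^{-1/2}\Delta/(\sqrt2\rho)$. Acceptance means $\|u\|^2\le1/2$, and the new mobility is $P^{1/2}(I-uu^\top)P^{1/2}$. It is positive definite, is at most $P$, and has determinant at least $\frac12\det P$. Throughout the run, therefore,
\begin{equation}\label{eq:P}
0\prec P\preceq I,\qquad\det P\ge2^{-T}.
\end{equation}
The accepted displacements so far satisfy $\sum_t\Delta_t\Delta_t^\top=2\rho^2(I-P)\preceq2\rho^2I$, which gives \eqref{eq:spread} at termination. If $\|c\|>2R$, then $\Delta^\top P^{-1}\Delta\ge\|\Delta\|^2>R^2\ge\rho^2$. So a pass without a linearization is rejected.

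\emph{Rejected passes.} Let $\delta=(\Delta^\top P^{-1}\Delta)^{1/2}>\rho$ and $g=P^{-1}\Delta/\delta$. Optimality of $\Delta$ and $z^\star\in K$ give $\ip{P^{-1}\Delta}{z^\star-c-\Delta}\ge0$. Thus
\begin{equation}\label{eq:margin}
g^\top Pg=1,\qquad\ip g{z^\star-c}\ge\delta>\rho.
\end{equation}

Consider any moment at which $k$ rejections have occurred, with normals $g_1,\dots,g_k$. Let $P$ and $G$ have their current values, and set $s=\rho/2$ and
\[
Q=\{v:|\ip{g_j}v|\le\rho\text{ for }j=1,\dots,k\}.
\]
By \eqref{eq:margin}, $z^\star+Q\subseteq G$. In particular, $G$ has nonempty interior and the next centroid exists. Every cut passes through the centroid of a log-concave density, so Gr\"unbaum's inequality gives
\begin{equation}\label{eq:mass-upper}
\gamma_s(G)\le(1-1/e)^k.
\end{equation}

For a lower bound, Lemma~\ref{lem:shift} with $\theta=0$ and $\|z^\star\|^2/(2s^2)\le2T$ gives $\gamma_s(G)\ge e^{-2T}\gamma_s(Q)$. Let $Z\sim\mathcal N(0,s^2P)$. Since $P^{-1}\succeq I$, the density of $\gamma_s$ is everywhere at least $\sqrt{\det P}$ times that of $Z$. By \eqref{eq:P},
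\[
\gamma_s(Q)\ge2^{-T/2}\Pr(Z\in Q).
\]
The mobility only decreases, so \eqref{eq:margin} implies $g_j^\top Pg_j\le1$ for every $j$. Each $\ip{g_j}Z$ therefore has standard deviation at most $\rho/2$, and lies in $[-\rho,\rho]$ with probability at least $0.95$. \v{S}id\'ak's inequality yields $\Pr(Z\in Q)\ge0.95^k$. Combining these bounds with \eqref{eq:mass-upper},
\[
e^{-2T}\,2^{-T/2}\,0.95^k\le(1-1/e)^k.
\]
Since $\log(0.95/(1-1/e))>0.4$ and $2+\frac12\log2<2.4$, we obtain $k\le6T$.
\end{proof}

\subsection{From the budget to constraint values}\label{app:rates}
\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Proposition~\ref{prop:budget} bounds the number of passes by $7T$. Let $c_t$, $x_t$, and $\tau_t=2/(t+1)$ belong to the $t$th accepted pass, and let $y_t$ be the value of $y$ after it, with $y_0=0$. Put $z_t=c_t+\Delta_t\in\C$. Then
\[
y_t=(1-\tau_t)y_{t-1}+\tau_tz_t,\qquad y_t-x_t=\tau_t\Delta_t.
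\]
As $\tau_1=1$, every $y_t$ with $t\ge1$ lies in $\C$. Each query is a convex combination of some $y_t$ and a centroid in $2R\B$, so it lies in $2R\B$.

Fix $i$ and abbreviate $h=h_i$, $H=H_i$, and $\ell_t=\ell_i^{x_t}$. Define $D_t=h(y_t)-\ell_t(y_t)$ and $W_t=t(t+1)/2$. We have $W_t\tau_t=t$ and $W_t(1-\tau_t)=W_{t-1}$. Since $\ell_t$ is affine, $\ell_t\le h$, and $\ell_t(z_t)\le0$,
\[
W_th(y_t)=W_{t-1}\ell_t(y_{t-1})+t\,\ell_t(z_t)+W_tD_t\le W_{t-1}h(y_{t-1})+W_tD_t.
\]
Summing from $W_0=0$ gives
\begin{equation}\label{eq:telescope}
h(y_T)\le\frac1{W_T}\sum_{t=1}^TW_tD_t.
\end{equation}

Let $\Pi$ project onto the span of $\Delta_1,\dots,\Delta_T$. By \eqref{eq:spread}, $\sum_t\Delta_t\Delta_t^\top\preceq(2R^2/T)\Pi$. Because $\Pi$ has rank at most $T$,
\begin{equation}\label{eq:energyH}
\sum_{t=1}^T\|\Delta_t\|_H^2\le\frac{2R^2}T\tr(H\Pi)\le\frac{2R^2}T\tr_TH.
\end{equation}

In case (a), $W_tD_t\le\frac12W_t\tau_t^2\|\Delta_t\|_H^2\le\|\Delta_t\|_H^2$. Inserting \eqref{eq:energyH} and $W_T\ge T^2/2$ into \eqref{eq:telescope} proves the bound.

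In case (b), take $a\in\partial h(y_t)$. Convexity gives $D_t\le\ip{a-a_i^{x_t}}{y_t-x_t}\le2\tau_t\|\Delta_t\|_H$. By Cauchy--Schwarz and $\sum_{t\le T}t^2\le T(T+1)^2/3$,
\[
h(y_T)\le\frac4{T(T+1)}\sum_{t=1}^Tt\,\|\Delta_t\|_H\le\frac4T\sqrt{\frac T3}\sqrt{\frac{2R^2\tr_TH}T}\le\frac{4R\sqrt{\tr_TH}}T.
\]

Finally, suppose $h_i$ has rank at most $d$ and $L$-Lipschitz gradient. The descent inequality between $\Pi_ix$ and $\Pi_iz$ verifies (a) with $H_i=L\Pi_i$, and $\tr_TH_i\le L\min\{d,T\}$.
\end{proof}

\subsection{Properties of the barrier}\label{app:barrier}
\begin{lemma}[Gain from one cut]\label{lem:cut}
Let $O$ be a polyhedron with nonempty interior.
\begin{enumerate}
\item[(a)] The function $\varphi_O$ is convex, lower semicontinuous, nonnegative, and finite exactly on the interior of $O$.
\item[(b)] Let $c$ be interior to $O$ and $\theta\in\partial\varphi_O(c)$. Let $O'$ be the intersection of $O$ with a closed halfspace that excludes $c$, and suppose $O'$ has nonempty interior. Then for all $z$,
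\[
\varphi_{O'}(z)\ge\varphi_O(c)+\ip\theta{z-c}+\tfrac25.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A supremum of affine functions is convex and lower semicontinuous. Taking $\theta=0$ in \eqref{eq:barrier} gives $\varphi_O\ge-\log\gamma_R(O)\ge0$. If $z$ is interior, Lemma~\ref{lem:shift} with a small ball $Q$ shows that $\varphi_O(z)$ is finite. Otherwise some $u\ne0$ has $\ip u{v-z}\le0$ for all $v\in O$. Dominated convergence then gives
\[
\ip{\lambda u}z-\Lambda_O(\lambda u)=-\log\int_Oe^{\lambda\ip u{v-z}}\,d\gamma_R(v)\longrightarrow\infty\qquad(\lambda\to\infty).
\]

(b) The function $\Lambda_O$ is finite, convex, and differentiable on $\R^n$. By conjugacy, $\theta\in\partial\varphi_O(c)$ implies
\[
\varphi_O(c)=\ip\theta c-\Lambda_O(\theta),\qquad c=\nabla\Lambda_O(\theta).
\]
Thus $c$ is the mean of the log-concave probability measure on $O$ proportional to $e^{\ip\theta v}\,d\gamma_R(v)$. Gr\"unbaum's inequality gives
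\[
\Lambda_{O'}(\theta)\le\Lambda_O(\theta)+\log(1-1/e)\le\Lambda_O(\theta)-\tfrac25.
\]
Now use $\varphi_{O'}(z)\ge\ip\theta z-\Lambda_{O'}(\theta)$.
\end{proof}

The next lemma is the only place where the proof of Theorem~\ref{thm:rank} uses rank.

\begin{lemma}[Barrier value at a feasible point]\label{lem:value}
Under the assumptions of Theorem~\ref{thm:rank}, every $O_i$ formed by Algorithm~\ref{alg:barrier} contains $z^\star$ in its interior, and $\varphi_{O_i}(z^\star)\le\beta$.
\end{lemma}
\begin{proof}
Let $Q=\{v:\|\Pi_iv\|\le\eps/(2M)\}$. Each stored minorant $\ell$ of $h_i$ has slope in $E_i$ of norm at most $M$, and $\ell(z^\star)\le0$. Hence $\ell\le\eps/2$ on $z^\star+Q$, so $z^\star+Q\subseteq O_i$. Lemma~\ref{lem:shift} gives
\[
\varphi_{O_i}(z^\star)\le\tfrac12-\log\gamma_R(Q).
\]
Put $\kappa=MR/\eps\ge1$ and $r=1/(2\kappa\sqrt d)$. The set $Q$ contains every $v$ whose coordinates along an orthonormal basis of $E_i$ are at most $rR$ in absolute value. Since $r\le1$, a standard normal variable lies in $[-r,r]$ with probability at least $r/3$. Therefore $\gamma_R(Q)\ge(6\kappa\sqrt d)^{-d}$. The claim follows from $\frac12\le d\log(10/6)$.
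\end{proof}

\subsection{Violation counts and path energy}\label{app:count}
By Lemmas~\ref{lem:cut} and~\ref{lem:value}, the function $F$ in \eqref{eq:F} is always strongly convex, lower semicontinuous, and finite at $z^\star\in\C$. It has a unique minimizer on the compact set $\C$, and this minimizer is interior to every current $O_i$.

\begin{proposition}[Few cuts per constraint]\label{prop:count}
Under the assumptions of Theorem~\ref{thm:rank}, for every $T$ and every $i$,
\[
|\{t\le T:i\in V_t\}|\le6\beta\log(3m),\qquad\sum_{t=1}^T\|c_{t+1}-c_t\|^2\le3R^2.
\]
\end{proposition}
\begin{proof}
Let $F_t$, $w_i^t$, and $\varphi_i^t$ be the function, weights, and barriers that define $c_t$. Put $\mu=m\beta/R^2$ and $X_t=\sum_{i\in V_t}w_i^t$. All barriers are finite near $c_t$, so the subdifferential sum rule provides $\theta_i\in\partial\varphi_i^t(c_t)$ with
\begin{equation}\label{eq:opt}
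\Bigl\langle\mu c_t+\sum_iw_i^t\theta_i,\ z-c_t\Bigr\rangle\ge0\qquad\text{for all }z\in\C.
\end{equation}
For $i\in V_t$, the new halfspace excludes $c_t$, and Lemma~\ref{lem:cut}(b) applies. For other $i$ the barrier is unchanged. In both cases,
\[
\varphi_i^{t+1}(z)\ge\varphi_i^t(c_t)+\ip{\theta_i}{z-c_t}+\tfrac25\,\mathbf 1[i\in V_t].
\]
Barriers are nonnegative and weights do not decrease, so $w_i^{t+1}\varphi_i^{t+1}\ge w_i^t\varphi_i^{t+1}$. Sum over $i$, expand $\frac\mu2\|z\|^2$ about $c_t$, and apply \eqref{eq:opt} at $z=c_{t+1}$. This gives
\begin{equation}\label{eq:gain}
F_{t+1}(c_{t+1})\ge F_t(c_t)+\tfrac25X_t+\tfrac\mu2\|c_{t+1}-c_t\|^2.
\end{equation}

Let $X=\sum_{t\le T}X_t$ and $S=\sum_{t\le T}\|c_{t+1}-c_t\|^2$. The weight update gives $\sum_iw_i^{T+1}=m+X/(5\beta)$. Sum \eqref{eq:gain}, and use $F_1\ge0$ and Lemma~\ref{lem:value}:
\[
\frac{2X}5+\frac{\mu S}2\le F_{T+1}(c_{T+1})\le F_{T+1}(z^\star)\le\frac{m\beta}2+\beta\Bigl(m+\frac X{5\beta}\Bigr).
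\]
Hence $X/5+\mu S/2\le3m\beta/2$. This proves $S\le3R^2$ and $\sum_iw_i^{T+1}\le5m/2$.

If constraint $i$ is cut $k$ times, then $(1+\frac1{5\beta})^k=w_i^{T+1}\le3m$. Since $\beta\ge1$, we have $\log(1+\frac1{5\beta})\ge\frac1{5\beta+1}\ge\frac1{6\beta}$. Thus $k\le6\beta\log(3m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Proposition~\ref{prop:count}, at most $T/2$ moves have squared length above $6R^2/T$. So $|J|\ge T/2$, and $y\in\C$ by convexity.

Fix $i$ and $t\in J$. If $i\notin V_t$, then $h_i(c_t)\le\eps/2$. If $i\in V_t$, then $c_{t+1}$ satisfies the new cut, and
\[
h_i(c_t)=\ell_i^{c_t}(c_t)\le\ell_i^{c_t}(c_{t+1})+M\|c_{t+1}-c_t\|\le\frac\eps2+MR\sqrt{\frac6T}.
\]
The second case occurs at most $6\beta\log(3m)$ times. Jensen's inequality gives
\[
h_i(y)\le\frac\eps2+\frac2T\cdot6\beta\log(3m)\cdot MR\sqrt{\frac6T},
\]
and $12\sqrt6<30$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}
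\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, take $R=M=L=1$. Replacing $d$ by $\min\{d,T\}$, assume $d\le T$. Let $N=d\lceil(T+1)/d\rceil$, so that $T+1\le N\le2T$, and put $\omega=N^{-3/2}/4$.

\emph{The systems.} For orthonormal $u_1,\dots,u_N$, set $s_j(z)=\ip{u_j}z$ and $s_0(z)=N^{-1/2}$. For $k=0,\dots,N/d-1$, define
\[
h_k^{\rm lip}=\frac12\max_{0\le r\le d}\{s_{kd}-s_{kd+r}-r\omega\},\qquad
h_k^{\rm sm}=\frac18\sum_{r=1}^d[s_{kd+r-1}-s_{kd+r}-\omega]_+^2.
\]
Both functions are convex. Both depend only on the $d$ differences $s_{kd+r-1}-s_{kd+r}$, so their rank is at most $d$. The first is $1$-Lipschitz. The second has $1$-Lipschitz gradient, because the linear part of the difference map has norm at most $2$. All of them vanish at the unit vector $z^\star=N^{-1/2}\sum_ju_j$. For $h_k^{\rm lip}$, the oracle returns the slope of the maximizing piece with smallest $r$.

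\emph{Missing the last direction is costly.} If $|s_N(y)|<\omega/2$, then
\[
s_0(y)-s_N(y)-N\omega\ge\tfrac12N^{-1/2}.
\]
Taking $r=d$ and telescoping gives $\sum_kh_k^{\rm lip}(y)\ge\frac14N^{-1/2}$. Telescoping and Cauchy--Schwarz give $\sum_kh_k^{\rm sm}(y)\ge1/(32N^2)$. There are $N/d$ constraints, so
\[
\max_kh_k^{\rm lip}(y)\ge\frac d{4N^{3/2}}\ge\frac d{12T^{3/2}},\qquad
\max_kh_k^{\rm sm}(y)\ge\frac d{32N^3}\ge\frac d{256T^3}.
\]

\emph{One new direction per query.} For $r\ge1$, give the $r$th piece or summand of constraint $k$ the index $j=kd+r$. The \emph{$t$-truncation} of a system deletes all pieces or summands of index above $t$. It depends only on $u_1,\dots,u_t$, since the piece $r=0$ is identically zero.

Let $t\ge1$, and suppose $|s_j(x)|<\omega/2$ for all $j\ge t$. Then $s_{j-1}-s_j-\omega<0$ near $x$ for every $j>t$. So each deleted summand vanishes near $x$, and each deleted piece is strictly below the preceding piece. The true oracle and the $t$-truncated oracle therefore agree at $x$.

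Simulate the method by answering its $t$th query $x_t$ from the $t$-truncation, padding with arbitrary queries if it stops early. Let $x_{T+1}$ be the simulated output. Each $x_t$ depends only on $u_1,\dots,u_{t-1}$ and the method's random seed. Suppose that
\begin{equation}\label{eq:hidden}
|\ip{u_j}{x_t}|<\omega/2\qquad\text{for all }t\le T+1\text{ and }t\le j\le N.
\end{equation}
By induction on $t$, the simulation then equals the true run. Since $N\ge T+1$, the output has $|s_N|<\omega/2$, and the bounds follow.

\emph{Deterministic methods.} Choose $u_j$ successively, orthogonal to $u_1,\dots,u_{j-1}$ and to all $x_t$ with $t\le\min\{j,T+1\}$. This imposes at most $N+T\le3T$ linear conditions, so it is possible for $n\ge3T+1$. It ensures \eqref{eq:hidden}.

\emph{Randomized methods.} We may assume that the method stays in $D\B$ on every transcript, by projecting its points if necessary. Draw $(u_1,\dots,u_N)$ uniformly among orthonormal systems. Given the seed and $u_1,\dots,u_{t-1}$, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Thus $\mathbb E\ip{u_j}{x_t}^2\le D^2/(n-T)$. By Markov's inequality and a union bound, \eqref{eq:hidden} fails with probability at most
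\[
\frac{4N^2D^2}{\omega^2(n-T)}=\frac{64N^5D^2}{n-T}.
\]
This is at most $1/2$ for $n\ge T+128(2T)^5D^2$. Averaging yields one fixed system on which \eqref{eq:hidden} holds with probability at least $1/2$ over the seed.
\end{proof}

\subsection{Linearization counts and comparison}\label{app:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:counts}]
In the smooth case, let $\kappa=LR^2/\eps$. Theorem~\ref{thm:spectral} reaches tolerance $\eps$ once
\[
T\ge\min\{(4\kappa)^{1/2},(4d\kappa)^{1/3}\}.
\]
Theorem~\ref{thm:lower} gives an error above $\eps$ when $T<\min\{(\kappa/256)^{1/2},(d\kappa/256)^{1/3}\}$.

In the Lipschitz case, let $\kappa=MR/\eps$. Theorem~\ref{thm:spectral}(b) with $H_i=M^2I$ reaches tolerance $\eps$ once $T\ge16\kappa^2$. Theorem~\ref{thm:rank} reaches it once
\begin{equation}\label{eq:T}
T\ge\bigl(60\,\kappa\beta\log(3m)\bigr)^{2/3}.
\end{equation}
Theorem~\ref{thm:lower} gives an error above $\eps$ when $T<\min\{(\kappa/12)^2,(d\kappa/12)^{2/3}\}$.

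For exact feasibility, apply Theorem~\ref{thm:rank} to the constraints $h_i+\sigma$, with $z^\star=\bar z$ and $\eps=\sigma$. Under \eqref{eq:T}, the output satisfies $h_i(y)+\sigma\le\sigma$ for every $i$.
\end{proof}

A Slater point does not weaken the lower bounds. Subtracting half of the error in Theorem~\ref{thm:lower} from every constraint makes $z^\star$ strictly feasible, with that slack, and leaves the output infeasible.

\paragraph{Unknown rank.}
Run Algorithm~\ref{alg:barrier} with the guesses $d=1,2,4,\dots$, each with the smallest budget satisfying \eqref{eq:T}. Abandon a run if $F$ is undefined or nowhere finite on $\C$, or if $J$ is empty. Otherwise test its output with one more linearization, and stop if it meets the tolerance. Every guess at least as large as the true rank succeeds. The budgets grow geometrically, so the total changes only by a constant factor.

\paragraph{Repeated halfspace projection.}
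The classical zigzag example shows that plain halfspace corrections do not obtain these rates. With one constraint, identity mobility, and unit dual step, an outer iteration of \citet{zhu2026} is the projection onto the linearization halfspace. Take the $1$-Lipschitz constraint of rank two
\[
h(z)=z_1\sin\alpha+|z_2|\cos\alpha,\qquad0<\alpha<\pi/4,
\]
and start at $(\cos\alpha,\sin\alpha)$, at distance one from the feasible point $0$. Each projection multiplies the iterate by $\cos2\alpha$ and changes the sign of its second coordinate. After $T$ linearizations, the residual is $\sin(2\alpha)\cos^T(2\alpha)$. For $\sin^2(2\alpha)=1/(T+1)$, this is at least $(e(T+1))^{-1/2}$.

\end{document}
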